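# The query cost of a fixed LSH data structure: Exact exponents for Gaussian projection hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Locality Sensitive Hashing (LSH) data structure is sampled once and then kept fixed. Lu, Wang, Xiao and Song asked why the recall rate of such a structure is close to its expectation. We ask the same question about the query cost, whose expectation gives the familiar exponent $\rho=\ln p_1/\ln p_2$. We study the Euclidean family of Datar et al., with a fixed approximation factor $c$ and bucket width $w$, on worst-case datasets of $n$ points. We show that (1) the high-probability exponent of the unmodified algorithm is an explicit number $\rho_{\rm fix}$, which equals $\rho$ up to a sharp threshold and is strictly smaller beyond it; and (2) the same tables have an explicit optimal space–time trade-off over all adaptive algorithms that open whole buckets, whose balanced exponent $\rho_{\rm opt}$ is always strictly below $\rho_{\rm fix}$. The matching lower bounds hold in every dimension $\omega(\log n)$. For $w=1.4c$ and large $c$, the formulas evaluate to $\rho\approx0.78/c$ and $\rho_{\rm opt}\approx0.57/c$. Both results extend to random hyperplane hashing when the far angle is at most $\pi/2$.

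*Keywords:* Locality sensitive hashing; Query cost; Multi-probe hashing; Large deviations; Randomized algorithms

## 1. Introduction

In approximate near neighbor search we preprocess a set $\mathcal D$ of $n$ points in $\mathbb R^d$. Given a query $q$ with a data point within distance $r$, we must return a data point at distance less than $cr$. Locality Sensitive Hashing (LSH), due to Indyk and Motwani [11], is a standard solution. Two of its most widely used families are based on Gaussian projections: that of Datar et al. [5] for $l_2$ distance and that of Charikar [4] for angles.

The classic structure has $\ell$ tables, each keyed by $k$ independent hash functions. A query retrieves its own bucket from every table. Let $p_1$ and $p_2$ be the collision probabilities of one function at distances $r$ and $cr$. Let $C$ be the number of retrieved points at distance at least $cr$, counted with multiplicity. The usual analysis rests on two facts:

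$$\Pr[\text{a given point at distance } r \text{ is retrieved}]=1-(1-p_1^k)^\ell,\qquad \mathbb E\,C\le \ell np_2^k. \tag{1}$$

Balancing them gives $O(n^\rho)$ tables and expected cost $O(n^\rho)$, where $\rho=\ln p_1/\ln p_2$.

Both facts are averages over the choice of the structure, while a user owns a single sample. Wang et al. [18] pointed out this distinction for the first fact. Lu et al. [14] then studied why the recall rate of a fixed sample nevertheless agrees with it. In this paper we turn to the second fact. *Is the cost of a query on a fixed structure close to its expectation, and is $\rho$ therefore the true exponent of LSH?* The bound on $\mathbb E\,C$ is attained, so one might expect a positive answer. To our knowledge the question has not been examined.

The answer depends on the parameters. The expectation is driven by tables in which the query lies unusually deep inside its bucket. Such tables can be so rare that, for a typical query, none occurs among the $\ell$ that were built. For the family of [5], with $c$ and the bucket width fixed, we determine the worst-case exponent $\rho_{\rm fix}$ that the classic algorithm achieves with high probability at constant recall. It is smaller than $\rho$ exactly when $\ln(1/p_1)$ is below an explicit entropy. In that regime a structure can answer almost all queries polynomially faster than $n^\rho$, even though its worst-case expected cost is polynomially larger than $n^\rho$.

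The query can also compute its position in each bucket and use it to decide which buckets to open. We determine the optimal trade-off between the number of tables and the query cost, over all adaptive algorithms that pay for each opened bucket and for the far points in it. The balanced exponent $\rho_{\rm opt}$ satisfies $\rho_{\rm opt}<\rho_{\rm fix}\le\rho$ for every $c>1$ and every width. Probing thus lowers the exponents of time and space simultaneously, with the same hash functions and the same insertion procedure. The upper bounds hold for every dataset in every dimension, and the matching lower bounds hold whenever $d=\omega(\log n)$.

Using the position of the query is an established idea. It underlies multi-probe LSH [15, 13] and query-adaptive table selection [12], and Wu et al. [19] compute the resulting bucket probabilities for hyperplanes. The closest theoretical work is Panigrahy's [16], which gives an entropy upper bound for the same tables at near-linear space. We sharpen that bound to an exact one and obtain the whole trade-off. Ahle et al. [1] analyze multi-probing for range reporting with bit sampling. Dubiner [9] and Davoodi et al. [7] derive variational formulas of a similar kind for bucket schemes designed for random data. Our proofs use Gallager's fractional moment bound [10], and our threshold is analogous to the freezing transition of Derrida's random energy model [8]. Other space partitions achieve exponents of order $1/c^2$ [2, 3]. We do not improve on those; our subject is the exact behavior of the classic structure.

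Section 2 gives notation and two lemmas. Section 3 analyzes the classic algorithm, Section 4 treats arbitrary probing algorithms, and Section 5 concludes. Arccos similarity and Hamming distance are discussed in Appendix A.

## 2. Preliminaries

We scale distances so that $r=1$. A point is *near* if it is within distance $1$ of $q$, and *far* if it is at distance at least $c$. The numbers $c>1$ and $w>0$ are fixed as $n\to\infty$. The dataset and the query are chosen before the hash functions. For convenience we allow repeated data points; moving the copies slightly outward changes all probabilities by an arbitrarily small amount. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**$l_2$ distance.** The hash function of [5] is $h(o)=\lfloor(a\cdot o+b)/w\rfloor$, where $a\sim N(0,I_d)$ and $b$ is uniform on $[0,w)$. The *offset* of the query is $U=(a\cdot q+b)\bmod w$. It is uniform on $[0,w)$ and independent of $a$. Put

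$$x_t(y)=\Phi\Big(\frac yt\Big)-\Phi\Big(\frac{y-w}t\Big),\qquad X_t=x_t(U).$$

Thus $x_t(y)$ is the probability that $y+N(0,t^2)$ lies in $[0,w)$. We have $p_1=\mathbb EX_1$, $p_2=\mathbb EX_c$, and $X_c\ge x_0:=\Phi(w/c)-1/2>0$. We write $\nu=\ln(1/p_1)$.

In a table with offsets $U_1,\dots,U_k$, we name a bucket by the difference $j\in\mathbb Z^k$ between its key and the key of $q$. Conditionally on the offsets, a fixed point at distance $t$ falls into bucket $j$ with probability

$$\pi_t(j)=\prod_{i=1}^k x_t(y_i),\qquad y_i=U_i-j_iw. \tag{2}$$

**Lemma 1.**

(a) *$\pi_t(0)$ is nonincreasing in $t$, and $\pi_t(j)\le\pi_t(0)$ for all $j$.*

(b) *If $\pi_1(j)\ge\pi_c(j)$, then $\pi_t(j)\le\pi_c(j)$ for all $t\ge c$.*

(c) *$x_1\le t\,x_t$ for $t\ge1$.*

**Proof.** The number $x_t(y)$ is the standard Gaussian measure of $[-y/t,(w-y)/t]$. For $y=U$ this interval contains $0$ and shrinks as $t$ grows. Among the intervals with $y\in U+w\mathbb Z$, it has the midpoint closest to $0$. This proves (a).

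The function $\varphi(z)\mathbf 1[-uy\le z\le u(w-y)]$ is log-concave in $(u,z)$. Marginals of log-concave functions are log-concave [17], so $\ln\pi_{1/u}(j)$ is concave in $u>0$. If its value at $u=1$ is at least its value at $u=1/c$, then it is nondecreasing on $(0,1/c]$. This proves (b).

Part (c) follows by comparing the densities of $N(0,1)$ and $N(0,t^2)$. □

For the lower bounds we use random datasets. Suppose $d=\omega(\log n)$, and let $\eta=(\ln n/d)^{1/4}=o(1)$ and $g\sim N(0,I_d/d)$. A *random near point* is $q+g/\sqrt{1+\eta}$, and a *random far point* is $q+cg/\sqrt{1-\eta}$.

**Lemma 2.** *A random near (far) point is near (far) with probability $1-n^{-\omega(1)}$. If $k=O(\log n)$, there are a number $\Delta=n^{o(1)}$ and a class of* regular *tables with the following properties.*

- *Regularity depends only on the projection vectors and has probability $1-n^{-\omega(1)}$.*
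- *Given a regular table, a random near point falls into bucket $j$ with probability at most $\Delta\pi_1(j)$, and a random far point does so with probability at least $\pi_c(j)/\Delta$.*

**Proof.** We have $\eta^2d=\omega(\log n)$, so the first claim follows from $\Pr[|\,\|g\|^2-1|>\eta]\le2e^{-\eta^2d/8}$.

Let $A$ be the $k\times d$ matrix of projection vectors. Call the table regular if all eigenvalues of $AA^{T}/d$ lie in $[1-\eta,1+\eta]$. With probability at least $1-2e^{-t^2/2}$, all singular values of $A$ are within $\sqrt k+t$ of $\sqrt d$ [6, Theorem II.13]. Taking $t=\eta\sqrt d/6$, which exceeds $\sqrt k$ for large $n$, gives the stated probability.

For a regular table, $Ag\sim N(0,AA^T/d)$. Put $\Delta=\big(\frac{1+\eta}{1-\eta}\big)^{k/2}$. The density of $Ag$ is at most $\Delta$ times that of $N(0,(1+\eta)I_k)$, and at least $1/\Delta$ times that of $N(0,(1-\eta)I_k)$. Rescaling and integrating over the bucket completes the proof. □

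## 3. The analysis of $C$ for $l_2$ distance

In this section the query algorithm is the classic one. We first find the worst-case tail of $C$ and then derive the exponent.

### 3.1. Tail probability

Let $Y=\pi_c(0)$. It is a product of $k$ independent copies of $X_c$.

**Theorem 1.** *For an integer $1\le T\le n$, let $\Psi=\ell\,\mathbb E\min(1,nY/T)$. Every dataset and query satisfy $\Pr[C\ge T]\le\Psi$. If $d\ge n$, some dataset and query satisfy $\Pr[C\ge T]\ge1-e^{-0.3\Psi}$.*

**Proof.** Condition on the offsets in all tables, and let $Y_1,\dots,Y_\ell$ be the corresponding values of $Y$. By Lemma 1(a), the conditional expectation of $C$ is at most $n\sum_iY_i$. By Markov's inequality, the conditional probability of $C\ge T$ is at most

$$\min\Big(1,\sum_i nY_i/T\Big)\le\sum_i\min(1,nY_i/T).$$

Taking expectations gives the upper bound.

For the lower bound, let $m=\lfloor n/T\rfloor\ge n/(2T)$. Place at least $T$ points at each of $q+ce_1,\dots,q+ce_m$, where the $e_i$ are orthonormal. Given the offsets of a table, these $m$ locations collide with $q$ independently, each with probability $Y$. Hence one table retrieves at least $T$ points with probability

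$$\mathbb E[1-(1-Y)^m]\ge(1-e^{-1})\,\mathbb E\min(1,mY)\ge0.3\,\Psi/\ell .$$

The tables are independent, and the claim follows. □

The next lemma evaluates $\Psi$. Let $\Lambda(s)=\ln\mathbb EX_c^s$ and $\zeta=\ln(1/x_0)$.

**Lemma 3.** *For every real $m>0$,*

$$\tfrac34e^{-2\zeta\sqrt k}\min_{0\le s\le1}m^se^{k\Lambda(s)}\le\mathbb E\min(1,mY)\le\min_{0\le s\le1}m^se^{k\Lambda(s)}.$$

**Proof.** The upper bound follows from $\min(1,x)\le x^s$.

For the lower bound, let $s$ be a minimizer and $S=\ln(mY)$. Reweight each factor of $Y$ by the density $X_c^se^{-\Lambda(s)}$, and denote the new expectation by $\widetilde{\mathbb E}$. Then

$$\mathbb E\min(1,mY)=m^se^{k\Lambda(s)}\,\widetilde{\mathbb E}e^{\psi(S)},\qquad\psi(S)=\min(-sS,(1-s)S).$$

By the choice of $s$, the mean $\widetilde{\mathbb E}S=\ln m+k\Lambda'(s)$ is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In each case $\psi(\widetilde{\mathbb E}S)=0$. The function $\psi$ is $1$-Lipschitz, and $S$ has variance at most $k\zeta^2$. By Chebyshev's inequality, $\psi(S)\ge-2\zeta\sqrt k$ with probability at least $3/4$. □

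### 3.2. Relation between $\rho_{\rm fix}$ and $\rho$

Define

$$\Gamma=\max_{0<s\le1}\frac{-\Lambda(s)-\nu}{s},\qquad\rho_{\rm fix}=\frac{\nu}{\nu+\Gamma},\qquad\mathcal E=\mathbb E\Big[\frac{X_c}{p_2}\ln\frac{X_c}{p_2}\Big]. \tag{3}$$

The maximum exists because the quotient tends to $-\infty$ as $s\to0$. The choice $s=1$ shows that $\Gamma\ge\ln(p_1/p_2)>0$, and hence $\rho_{\rm fix}\le\rho$.

**Theorem 2.** *Fix $\tau,\delta\in(0,1)$.*

(i) *If $\tau>\rho_{\rm fix}$, let $k=\lceil\tau\ln n/\nu\rceil$ and $\ell=\lceil p_1^{-k}\ln(1/\delta)\rceil=O(n^\tau)$. For every dataset and query, each near point is retrieved with probability at least $1-\delta$, and $\Pr[C\ge n^\tau]\le n^{-\Omega(1)}$.*

(ii) *Suppose $\tau<\rho_{\rm fix}$ and $d=\omega(\log n)$. Let $k$ and $\ell=O(n^\tau)$ be any parameters that retrieve a point at distance $1$ with probability at least $\delta$. Then some dataset and query satisfy $\Pr[C\ge n^\tau]=1-o(1)$.*

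(iii) *$\rho_{\rm fix}<\rho$ if and only if $\ln(1/p_1)<\mathcal E$.*

**Proof.** (i) The recall bound follows from (1). Let $s$ attain the maximum in (3). By Theorem 1 and Lemma 3,

$$\Pr[C\ge n^\tau]\le\ell\,n^{s(1-\tau)}e^{k\Lambda(s)}=O\big(n^{s(1-\tau)}e^{-ks\Gamma}\big)=O\big(n^{-s(\tau/\rho_{\rm fix}-1)}\big).$$

(ii) The recall assumption gives $\ell\ge\delta e^{k\nu}$, so $k\le\tau\ln n/\nu+O(1)$. Put $T=\lceil n^\tau\rceil$ and $m=\lfloor n/T\rfloor$. Take $m$ independent random far points, each repeated at least $T$ times. For such a dataset $\mathcal D$, let $f(\mathcal D)$ be the probability that one random table retrieves one of the $m$ locations. Regularity is independent of the offsets, so Lemma 2 gives

$$\mathbb E f(\mathcal D)\ge(1-o(1))\,\mathbb E\big[1-e^{-mY/\Delta}\big].$$

The right side is at least $n^{-O(1)}$, since $Y\ge x_0^k$. The probability that some location is not far is $n^{-\omega(1)}$. We can therefore fix a dataset of far points whose value $f$ satisfies a bound of the same form. For it, $\Pr[C\ge T]\ge1-(1-f)^\ell$.

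*Case 1: $k\le\sqrt{\ln n}$.* Then $mY/\Delta\ge mx_0^k/\Delta\to\infty$, so $f\to1$.

*Case 2: $k>\sqrt{\ln n}$.* The assumption $\tau<\rho_{\rm fix}$ says that $\tau\Gamma/\nu<1-\tau$. Since $m/\Delta=n^{1-\tau-o(1)}$, there is a constant $\Gamma'>\Gamma$ with $m/\Delta\ge e^{k\Gamma'}$ for large $n$. By (3), the continuous function $\nu+\Lambda(s)+s\Gamma'$ is positive on $[0,1]$. Let $\epsilon>0$ be its minimum. Lemma 3 gives $\ell f=\Omega(e^{k\epsilon-2\zeta\sqrt k})\to\infty$.

In both cases $\Pr[C\ge T]\to1$.

(iii) The derivative of the quotient in (3) is $\big(\nu-(s\Lambda'(s)-\Lambda(s))\big)/s^2$. Since $\Lambda$ is convex, $s\Lambda'(s)-\Lambda(s)$ is nondecreasing, and it equals $\mathcal E$ at $s=1$. Hence $s=1$ is a maximizer exactly when $\nu\ge\mathcal E$. □

To interpret the theorem for a fixed structure, suppose $\rho_{\rm fix}<\tau<\rho$ and fix any dataset and any distribution of queries. By (i) and Markov's inequality, with probability $1-n^{-\Omega(1)}$ the sampled structure has $C<n^\tau$ for all but an $n^{-\Omega(1)}$ fraction of the queries. Yet a query with $n$ points at distance $c$ has $\mathbb E\,C=\Theta(n^{1+\tau-\tau/\rho})$. This exponent exceeds $\rho$ by $(1-\rho)(1-\tau/\rho)$.

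Both sides of the threshold occur. As $w\to\infty$ with $c$ fixed, dominated convergence gives

$$w\nu\to2\int_0^\infty(1-\Phi),\qquad w\mathcal E\to2c\int_0^\infty(1-\Phi+\Phi\ln\Phi).$$

For wide buckets, the critical value of $c$ is therefore the ratio of the two integrals, which is about $5.9$.

## 4. The relation between space and cost for arbitrary probing algorithms

We keep the tables and let the query choose its buckets.

**Definition 1.** A *probing algorithm* knows $q$ and the hash functions. It opens buckets one at a time, possibly adaptively and at random, and learns about the data only from their contents. Opening a bucket costs $1$ plus the number of far points in it. The algorithm *succeeds* when it opens a bucket containing a point that is not far.

Charging for whole buckets follows the list-of-points model of [3]. For $\alpha,\beta,\lambda\ge0$, define

$$M(\alpha,\beta)=\frac1w\int_{\mathbb R}x_1(y)^{1+\alpha+\beta}\,x_c(y)^{-\beta}\,dy,\qquad K=\{(\alpha,\beta)\in[0,\infty)^2:M(\alpha,\beta)\le1\},$$

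$$\tau^*(\lambda)=\sup_{K\setminus\{0\}}\frac{\beta-\lambda}{\alpha+\beta},\qquad\rho_{\rm opt}=\sup_K\frac{\beta}{1+\alpha+\beta}. \tag{4}$$

We have $M(0,0)=1$ and $M(\alpha,0)<1$ for $\alpha>0$, so $0\le\tau^*(\lambda)\le1$.

**Theorem 3.** *Fix $\lambda\ge0$ and $0<\tau<1$.*

(i) *If $\tau>\tau^*(\lambda)$, there is a probing algorithm for $k=\Theta(\log n)$ and $\ell=\lceil n^\lambda\ln n\rceil$ with the following guarantee. On every dataset and query with a near point, it succeeds within cost $n^{\tau+o(1)}$ with probability $1-o(1)$. Its running time is $d\,n^{\max(\lambda,\tau)+o(1)}$, counting real arithmetic and evaluations of $\Phi$ and $\ln$ at unit cost.*

(ii) *Suppose $\tau<\tau^*(\lambda)$ and $d=\omega(\log n)$. For every $k$, every $\ell\le n^{\lambda+o(1)}$ and every probing algorithm, there is a dataset and query with a near point on which the algorithm succeeds within cost $n^{\tau+o(1)}$ only with probability $o(1)$.*

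By (4), $\tau^*(\tau)\le\rho_{\rm opt}<\tau$ when $\tau>\rho_{\rm opt}$, and $\tau^*(\tau)>\tau$ when $\tau<\rho_{\rm opt}$. Thus $\rho_{\rm opt}$ is the best exponent that can bound both the number of tables and the cost.

### 4.1. An enhanced query algorithm

Call a bucket *$T$-good* if

$$\pi_1(j)\ge\max\big(1,n\pi_c(j)\big)/T.$$

Let $R(T)$ be the expectation of the sum of $\pi_1(j)$ over the $T$-good buckets of one table.

**Lemma 4.** *If $\tau^*(\lambda)<\tau<1$, there are $k=\Theta(\log n)$ and $T=n^{\tau+o(1)}$ such that $R(T)\ge n^{-\lambda}/2$ for large $n$.*

**Proof.** Let $y$ have the probability density $x_1/w$, and put

$$V=\big(\ln x_1(y),\ \ln(x_1(y)/x_c(y))\big).$$

If $S$ is the sum of $k$ independent copies of $V$, then (2) gives

$$R(T)=\Pr\big[S\ge(-\ln T,\ \ln(n/T))\big],$$

where the inequality is coordinatewise. The function $F=\ln M$ is the logarithmic moment generating function of $V$. For $\alpha,\beta>-1/4$, Lemma 1(c) bounds the integrand of $M$ by $\max(1,c^\beta)\sqrt{x_1}$. Hence $F$ is finite, smooth and convex on a neighborhood of the quadrant.

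Put $v=(-\tau,1-\tau)$. By (4), every $z\in K$ satisfies

$$\langle z,v\rangle\le\lambda-(\tau-\tau^*(\lambda))\|z\|_1.$$

So $\langle z,v\rangle$ attains its maximum over the closed convex set $K$ at some $z^*$. Moreover, either $z^*=0$ or $\langle z^*,v\rangle<\lambda$.

Since $F(1,0)<0$, Slater's condition holds. The Karush–Kuhn–Tucker conditions give $\kappa\ge0$ with

$$\kappa\nabla F(z^*)\ge v,\qquad\langle z^*,\kappa\nabla F(z^*)\rangle=\langle z^*,v\rangle,\qquad\kappa F(z^*)=0.$$

As $1-\tau>0$, we have $\kappa>0$ and therefore $F(z^*)=0$.

Take $k=\lceil\kappa\ln n\rceil$ and $T=n^\tau\exp((\ln n)^{2/3})$. Reweight each copy of $V$ by the probability density $e^{\langle z^*,V\rangle}$. Under the new law, Chebyshev's inequality shows that, with probability $1-o(1)$, each coordinate of $S$ is within $(\ln n)^{2/3}$ of that of $\kappa\nabla F(z^*)\ln n$. On this event $S\ge(-\ln T,\ln(n/T))$. Undoing the reweighting gives

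$$R(T)\ge(1-o(1))\exp\big(-\langle z^*,v\rangle\ln n-\|z^*\|_1(\ln n)^{2/3}\big).$$

In both cases for $z^*$, this is at least $n^{-\lambda}/2$ for large $n$. □

**Proof of Theorem 3(i).** Take $k$ and $T$ from Lemma 4. A near point may be at a distance smaller than $1$. As in [16], we handle this by guessing its distance on a grid. Extend every projection vector by a fresh Gaussian coordinate and every data point by a zero coordinate. This leaves the tables unchanged.

The algorithm processes the tables in order. In each table it considers the $k+1$ lifted queries $(q,\xi)$ with $\xi^2\in\{0,1/k,\dots,1\}$ and $\xi\ge0$. For each lifted query it computes the offsets and opens all buckets that satisfy

$$\sum_i\Big\lfloor k\ln\frac1{x_1(y_i)}\Big\rfloor\le k\ln T,\qquad\sum_i\Big\lfloor k\ln\frac{x_c(y_i)}{x_1(y_i)}\Big\rfloor\le k\ln\frac Tn. \tag{5}$$

It stops at the first point that is not far from $q$, or when its cost exceeds $T\ln^2n$. We first analyze it without this cutoff.

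Every $T$-good bucket satisfies (5), and every bucket satisfying (5) is $eT$-good. Let $\widehat R\ge R(T)$ be the expected sum of $\pi_1(j)$ over the buckets satisfying (5), for one table and one lifted query.

*Success.* One of the lifted queries is at a distance $t$ from the near point with $1\le t^2\le1+1/k$. By Lemma 1(c), $\pi_t\ge t^{-k}\pi_1\ge e^{-1/2}\pi_1$. So each table succeeds independently with probability at least $e^{-1/2}\widehat R$. Since $\ell\widehat R\ge\frac12\ln n$, some table succeeds with probability $1-o(1)$.

*Cost.* A far point is at distance at least $c$ from every lifted query. For large $n$ we have $eT\le n$, so every opened bucket has $\pi_1\ge\pi_c$. By Lemma 1(b), its expected cost given the offsets is at most $1+n\pi_c\le2eT\pi_1$. One table therefore has expected cost at most $2e(k+1)T\widehat R$.

Whether a table is reached depends only on earlier tables, and the expected number of tables reached is at most $e^{1/2}/\widehat R$. The total expected cost is thus $O(kT)$. By Markov's inequality, the cutoff takes effect with probability $o(1)$.

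*Time.* In each coordinate only values with $x_1(y_i)\ge1/(eT)$ can occur, and there are $O(\sqrt{\log n})$ of them. For these values $1/c\le x_c/x_1\le eT$, so the summands in (5) are integers of absolute value $O(\log^2n)$. A dynamic program finds, for every suffix of the coordinates, all attainable pairs of sums in polylogarithmic time. Backtracking then lists the solutions of (5) with polylogarithmic delay. Hashing takes $O(dk+k^2)$ time per table, and checking a point takes $O(d)$ time. □

### 4.2. Optimality

**Proof of Theorem 3(ii).** Take one random near point $o$ and $n-1$ random far points, all independent. By Lemma 2 they all have the intended distances with probability $1-o(1)$. It therefore suffices to show that the success probability, averaged over this dataset, is $o(1)$. Let $T=n^{\tau+o(1)}$ be the budget, and put $k_0=\lceil(\lambda+2)\ln n/\nu\rceil$.

Run the algorithm, with the same coins, on the dataset without $o$. Let $\mathcal B$ be the set of buckets it opens within the budget. Then $|\mathcal B|\le T$, and $\mathcal B$ is independent of $o$. The real run agrees with this run until it first opens a bucket containing $o$. So the real run can succeed within the budget only if $o$ lies in a bucket of $\mathcal B$.

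*Case 1: $k>k_0$.* Every bucket is contained in a bucket of the first $k_0$ functions of its table. With probability $1-o(1)$ all these truncated tables are regular. By Lemmas 1(a) and 2, each bucket then contains $o$ with probability at most $\Delta\prod_{i\le k_0}x_1(U_i)$. Summing over the tables and taking expectations bounds the success probability by $T\ell\Delta p_1^{k_0}+o(1)=o(1)$.

*Case 2: $k\le k_0$.* Choose $\tau'>\tau$ and $(\alpha,\beta)\in K$ with $\lambda+(\alpha+\beta)\tau'<\beta$, and put $T'=n^{\tau'}$. The indicator of being $T'$-good is at most $(T'\pi_1)^\alpha\big(T'\pi_1/(n\pi_c)\big)^\beta$. Hence

$$\ell R(T')\le\ell\,T'^{\,\alpha+\beta}n^{-\beta}M(\alpha,\beta)^k\le n^{-\Omega(1)}. \tag{6}$$

With probability $1-o(1)$ all tables are regular; condition on such tables. For a bucket $B$, let $|B|$ be the number of random far points in it, and let $\mu_B=\mathbb E|B|$. At most $\ell n$ buckets have $\mu_B\ge\ln^2n$. For each of them, Chernoff's bound gives $\Pr[|B|<\mu_B/2]\le e^{-(\ln^2n)/8}$. So with probability $1-o(1)$, all buckets satisfy

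$$n\pi_c(B)\le2\Delta\mu_B\le2\Delta(2|B|+\ln^2n).$$

A bucket that is not $T'$-good has $\pi_1\le(1+n\pi_c)/T'$. Also $\sum_{B\in\mathcal B}(1+|B|)\le T$. By Lemma 2, the conditional probability that $o$ lies in a bucket of $\mathcal B$ is therefore at most

$$\Delta\sum_{B\text{ is }T'\text{-good}}\pi_1(B)+n^{o(1)}\,\frac{T}{T'}.$$

By (6), the first term has expectation $o(1)$. The second term is $o(1)$ because $\tau'>\tau$. □

The endpoint $\lambda=0$ has a simple form. In the notation of Lemma 4, write $\mathbb EV=(-H,J)$. Here $J>0$, since it is the relative entropy of $x_1/w$ with respect to $x_c/w$. By convexity, $\beta J\le\alpha H$ on $K$, and every direction with $\beta J<\alpha H$ enters $K$ at the origin. Hence $\tau^*(0)=H/(H+J)$. Lemma 1(a) and Jensen's inequality give

$$H+J\ge\mathbb E\ln(1/X_c)>\ln(1/p_2).$$

So the exact exponent at near-linear space is strictly below Panigrahy's bound $H/\ln(1/p_2)$ [16].

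### 4.3. Relation between $\rho_{\rm opt}$, $\rho_{\rm fix}$ and $\rho$

**Theorem 4.** *For all $c>1$ and $w>0$, we have $\rho_{\rm opt}<\rho_{\rm fix}\le\rho$.*

**Proof.** For $0\le\sigma<1$, let $N(\sigma)$ be the $L^{1/(1-\sigma)}$ norm of the random variable $X_1X_c^{-\sigma}$. This function is continuous and nondecreasing.

Take $(\alpha,\beta)\in K$, and put $\gamma=1+\alpha+\beta$ and $\sigma=\beta/\gamma$. Then $\gamma\ge1/(1-\sigma)$, so

$$N(\sigma)^\gamma\le\mathbb E(X_1X_c^{-\sigma})^\gamma\le M(\alpha,\beta)\le1. \tag{7}$$

It therefore suffices to prove $N(\rho_{\rm fix})>1$. By (3), this is the inequality

$$\mathbb E\big[X_1^{1+\nu/\Gamma}X_c^{-\nu/\Gamma}\big]>1. \tag{8}$$

Let $s$ attain the maximum in (3), and put $\vartheta=\nu/(\nu+s\Gamma)$. Then $(\mathbb EX_c^s)^\vartheta=p_1$. Apply Hölder's inequality, with exponents $1/(1-\vartheta)$ and $1/\vartheta$, to $p_1=\mathbb E[X_1X_c^{-s\vartheta}\cdot X_c^{s\vartheta}]$. This gives

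$$\mathbb E\big[X_1^{1+\nu/(s\Gamma)}X_c^{-\nu/\Gamma}\big]\ge1.$$

If $s<1$, then (8) follows because $0<X_1<1$. If $s=1$, equality would force $x_1/x_c$ to be constant on $[0,w]$, and hence on $\mathbb R$ by analyticity. But this ratio is positive and tends to $0$ at infinity. □

To quantify the gaps, let $w=Wc$ with $W$ fixed. The law of $X_c$ then depends only on $W$. Define

$$L=W\,\mathbb E\ln\frac1{X_c},\qquad\mu(\gamma)=\int_0^\infty(1-\Phi^\gamma)-\int_{-\infty}^0\Phi^\gamma,\qquad\mu^*=\sup_{\gamma>1}\frac{\mu(\gamma)}\gamma.$$

For integer $\gamma$, the number $\mu(\gamma)$ is the expected maximum of $\gamma$ independent standard normal variables.

**Theorem 5.** *As $c\to\infty$ with $w=Wc$,*

$$c\rho\to\frac{\sqrt{2/\pi}}{W\ln(1/p_2)},\qquad c\rho_{\rm fix}\to\frac{\sqrt{2/\pi}}{L},\qquad c\rho_{\rm opt}\to\frac{2\mu^*}{L}.$$

**Proof.** We have $w\nu\to2\int_0^\infty(1-\Phi)=\sqrt{2/\pi}$, which gives the first limit. By Jensen's inequality $\Gamma\le L/W$. Fixing $s$ in (3), letting $\nu\to0$, and then letting $s\to0$ shows that $\Gamma\to L/W$. This gives the second limit.

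For the third, write $\gamma=1+\alpha+\beta$ and $Q=c\beta/\gamma$. Suppose that $\gamma\to\gamma_0<\infty$ and $Q\to Q_0<\infty$. Both $x_1$ and $x_c$ are symmetric about $w/2$. On $[0,w/2]$ we have $1-x_1\le2(1-\Phi)$, and $x_c^{-\beta}=1+\beta\ln(1/x_c)+O(c^{-2})$ uniformly. Dominated convergence gives

$$\int_0^w\big(x_1^\gamma x_c^{-\beta}-1\big)\to\gamma_0Q_0L-2\int_0^\infty(1-\Phi^{\gamma_0}). \tag{9}$$

On $(-\infty,0)$ the integrand of $M$ tends pointwise to $\Phi^{\gamma_0}$. By Lemma 1(c) it is at most $c^\beta\Phi$, and $c^\beta\to1$. Hence

$$w\big(M(\alpha,\beta)-1\big)\to\gamma_0Q_0L-2\mu(\gamma_0). \tag{10}$$

Any fixed $\gamma>1$ and $0\le Q<2\mu(\gamma)/(\gamma L)$ thus give a point of $K$ for large $c$. This shows $\liminf c\rho_{\rm opt}\ge2\mu^*/L$.

Conversely, take points of $K$ with $Q=c\rho_{\rm opt}-o(1)$. These values are bounded by Theorem 4. Pass to a subsequence on which $Q\to Q_0=\limsup c\rho_{\rm opt}$ and $\gamma\to\gamma_0\in[1,\infty]$. If $\gamma_0$ is finite, (10) gives $Q_0\le2\mu^*/L$.

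If $\gamma_0=\infty$, then for every fixed $\gamma'>1$, (7) and monotonicity of norms give $\mathbb E(X_1X_c^{-Q/c})^{\gamma'}\le1$ for large $c$. By (9),

$$Q_0L\le\frac2{\gamma'}\int_0^\infty(1-\Phi^{\gamma'}).$$

The right side tends to $0$ as $\gamma'\to\infty$, so $Q_0=0$. □

In particular, $\rho_{\rm opt}/\rho_{\rm fix}$ tends to $\sqrt{2\pi}\,\mu^*$ for every $W$. Numerically $\mu^*\approx0.29$, so this ratio is about $0.73$. Table 1 gives rounded numerical values of the limits; no proof depends on them. The width $W=1.4$ is close to the best choice for $\rho$. At this width the gap between $\rho$ and $\rho_{\rm fix}$ is only about $0.002/c$, and nearly all of the gain comes from probing. For wide buckets the classic algorithm alone gains about $16\%$ of the exponent.

**Table 1.** The limits in Theorem 5.

| $W=w/c$ | $c\rho$ | $c\rho_{\rm fix}$ | $c\rho_{\rm opt}$ |
|---|---|---|---|
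| $1.4$ | $0.78$ | $0.78$ | $0.57$ |
| $4$ | $0.90$ | $0.83$ | $0.61$ |
| $\to\infty$ | $1.00$ | $0.84$ | $0.61$ |

## 5. Conclusion

For Euclidean LSH with Gaussian projections in dimension $\omega(\log n)$, the expected cost gives the true worst-case exponent of the classic algorithm exactly when $\ln(1/p_1)\ge\mathcal E$. Beyond this threshold the expectation is dominated by tables that a query almost never meets, and fewer tables suffice. On both sides of the threshold, choosing buckets by their conditional probabilities lowers the time and space exponents further. Equation (4) gives the best that any probing algorithm can achieve with these tables.

## Appendix A

In this appendix we consider Arccos similarity and Hamming distance.

**Arccos similarity.** Let $h(o)=\operatorname{sign}(a\cdot o)$ [4]. Fix $0<\theta_1<\theta_2\le\pi/2$. A point is near if its angle with $q$ is at most $\theta_1$, and far if this angle is at least $\theta_2$.

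Let $\|q\|=1$ and $U=|a\cdot q|$. A point at angle $\theta\in(0,\pi)$ is a positive multiple of $uq+e$, where $u=\cot\theta$ and $e$ is a unit vector orthogonal to $q$. Given $U$, it receives the bit of $q$ with probability $\Phi(uU)$, and the other bit with probability $\Phi(-uU)$. The angles $0$ and $\pi$ are limiting cases. With $u_i=\cot\theta_i$, we therefore set

$$x_1(y)=\Phi(u_1y),\qquad x_c(y)=\Phi(u_2y),\qquad y_i=\pm U_i,$$

and replace the measure $dy/w$ by $2\varphi(y)\,dy$.

**Theorem 6.** *With these definitions, Theorems 1–4 hold for random hyperplane hashing, with $d\ge n+1$ in the lower bound of Theorem 1.*

**Proof.** We check each step that used the form of the hash function.

Lemma 1(a) follows from the monotonicity of $\Phi$; its second assertion is needed only at the angle $\theta_1$. Lemma 1(b) holds because $u\mapsto\Phi(uy)$ is log-concave on $\mathbb R$. The bound $x_1\le c\,x_c$ is replaced by $x_1\le2x_c$, and $x_0=1/2$.

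The offset $U$ is independent of the component of $a$ in $q^\perp$. Lemma 2 therefore applies in $q^\perp$, with the random points $u_1q+g/\sqrt{1+\eta}$ and $u_2q+g/\sqrt{1-\eta}$. In Theorem 1 we use the locations $u_2q+e_i$, with orthonormal $e_i\in q^\perp$. In Theorem 4, the ratio $X_1/X_c$ is not constant, because it exceeds $1$ for $U>0$ and tends to $1$ as $U\to0$.

It remains to adapt the lifting in Theorem 3(i). We use the lifted queries $(\xi q,\sqrt{1-\xi^2})$, where $\xi$ ranges over an evenly spaced grid of $O(k)$ points of $[\cos\theta_1,1]$, including the endpoints. Lifting multiplies every cosine by $\xi$. Far points stay far because $\cos\theta_2\ge0$.

The cotangent is a Lipschitz function of the cosine on $[0,\cos\theta_1]$. So, for a suitable constant in the grid size, one lifted query brings any given near point to some $u\in[(1-1/k)u_1,u_1]$. For this $u$,

$$\Phi(uy)\ge(1-1/k)\,\Phi(u_1y)\qquad\text{for all }y.$$

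This follows from monotonicity when $y\le0$, and from the concavity of $\Phi$ on $[0,\infty)$ when $y>0$. Each table thus succeeds with probability at least $(1-1/k)^k\widehat R\ge\widehat R/4$. The rest of the proofs is unchanged. □

Two cases can be computed in closed form.

If $\theta_2=\pi/4$, then $X_c$ is uniform on $[1/2,1]$ and $\mathcal E=\ln\frac43+\frac13\ln2-\frac12$. The classic algorithm beats $\rho$ exactly when $\theta_1<\pi(1-e^{-\mathcal E})$, which is about $3.3^\circ$.

If $\theta_1=\pi/4$ and $\theta_2=\pi/2$, then $M(\alpha,\beta)=2^{1+\beta}/(2+\alpha+\beta)$. Hence

$$\rho_{\rm fix}=\rho=\log_2\tfrac43\approx0.415,\qquad\rho_{\rm opt}=\max_{\beta\ge0}\frac{\beta}{2^{1+\beta}-1}\approx0.335.$$

**Hamming distance.** Consider bit sampling [11] with $r/d$ and $c$ fixed, $cr<d$, and $d=\omega(\log n)$. Generate a point by flipping each bit of $q$ independently with probability $cr/d+\eta$. By Hoeffding's inequality, it is far with probability $1-n^{-\omega(1)}$. Given any table with $k=O(\log n)$, it collides with $q$ with probability at least $(p_2-\eta)^k=p_2^kn^{-o(1)}$. The proof of Theorem 2(ii) applies with the constant $X_c=p_2$. Thus $\rho$ is the exact exponent of the classic algorithm for this family, in which the query has no offset.
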